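# Convergence of the full gradient sequence for AZPRP-type conjugate gradient methods with bracketing Wolfe steps on analytic functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salleh, Almarashi and Alhawarat proposed two modifications, A1 and A2, of the AZPRP conjugate gradient method, and asserted that both give ‖g_k‖ → 0 under the Wolfe–Powell line search. We show that this assertion is false, and we prove it, with a rate, for every real-analytic function with a bounded level set, provided that the Wolfe steps are found by bracketing from a short first trial. The rate is ‖g_k‖ = O(k^{−1/(r(r−1))}) along the whole sequence, where r is an integer determined by f that does not exceed the degree when f is a polynomial. We use no convexity, angle test or periodic restart, and we do not restrict the Łojasiewicz exponent. The theorem also covers the Polak–Ribière–Polyak, Hestenes–Stiefel, Liu–Storey, Dai–Liao and Hager–Zhang formulas when they give sufficient descent. For Armijo parameters up to 1/10, the gradients of A1 and A2 can stay bounded away from zero if either analyticity or the bracketing condition is dropped.

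**MSC:** 49M37; 65K05; 90C30

**Keywords:** Conjugate gradient method; Wolfe–Powell line search; Analytic function; Global convergence

## 1 Introduction

Let f : ℝⁿ → ℝ be a continuously differentiable function to be minimized, and let g = ∇f. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.1}$$

We write f_k = f(x_k), g_k = g(x_k), s_k = x_{k+1} − x_k and y_k = g_{k+1} − g_k, and we assume that g_k ≠ 0 for all k. For 0 < δ < σ < 1, the weak Wolfe–Powell (WWP) conditions are

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.2}$$

The strong (SWP) conditions require in addition |g_{k+1}ᵀd_k| ≤ σ|g_kᵀd_k|. Sufficient descent means that, for some c ∈ (0,1],

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k. \tag{1.3}$$

The Polak–Ribière–Polyak, Hestenes–Stiefel and Liu–Storey parameters are

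$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{d_{k-1}^Tg_{k-1}}.$$

Dai and Liao [1] introduced

$$\beta_k^{DL}=\beta_k^{HS}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t\ge0.$$

The Hager–Zhang (HZ) parameter [2] takes t = 2‖y_{k−1}‖²/(s_{k−1}ᵀy_{k−1}) and truncates the result from below at a negative number. It satisfies (1.3) with c = 7/8.

Following Wei, Yao and Liu [3], Alhawarat et al. [4] proposed the AZPRP parameter max{τ_k,0}‖g_k‖²/‖g_{k−1}‖², where

$$\tau_k=1-\mu_k\frac{|g_k^Tg_{k-1}|}{\|g_k\|^2},\qquad \mu_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|}.$$

Salleh, Almarashi and Alhawarat [5] combined it with the denominators of Dai and Wen [6]. With m > 1, they set

$$\beta_k^{A1}=\frac{\tau_k\|g_k\|^2}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2},\qquad \beta_k^{A2}=\frac{\tau_k\|g_k\|^2}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}\qquad\text{if }\tau_k>0. \tag{1.4}$$

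If τ_k ≤ 0, both methods use the restart parameter analysed in [5, Theorem 3.8],

$$\beta_k=-\mu_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{1.5}$$

Theorems 3.4 and 3.7 of [5] assert that lim ‖g_k‖ = 0 under WWP when f is bounded below and g is Lipschitz near the level set. The proofs appeal to Gilbert and Nocedal [7]. Their theorem, however, concludes only that lim inf ‖g_k‖ = 0, and it requires β_k ≥ 0, which (1.5) can violate.

The lim inf conclusion is the standard one for nonconvex problems [1, 2, 6, 7]. It allows noncritical cluster points and says nothing about a given late iterate. Without truncation even this conclusion can fail, as shown by Powell [8] and, for all Wolfe parameters, by Diao [9]. Stronger guarantees have been obtained by constraining the iteration. Grippo and Lucidi [10] bound the accepted step by a multiple of |g_kᵀd_k|/‖d_k‖². The methods of [11, 12] restart when the direction fails a test. The theory of Absil, Mahony and Andrews [13] for analytic functions covers Wolfe steps under an angle condition, which the formulas above do not enforce.

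We leave the formulas unchanged and prove three results. The first two assume a bounded level set and WWP steps. They apply to A1 and A2, and to the other formulas above when (1.3) holds.

1. If g is locally Lipschitz and ‖s_k‖ → 0, then ‖g_k‖ → 0 unless f is constant on some line segment (Theorem 3.1).
2. If f is real-analytic and the steps satisfy the bracketing condition (2.1), then ‖g_k‖^r ≤ C(f_k − lim f_j) and ‖g_k‖ = O(k^{−1/(r(r−1))}) for an integer r determined by f (Theorems 3.2 and 3.3).
3. For δ ≤ 1/10, A1 and A2 can have inf ‖g_k‖ > 0 on a coercive quartic polynomial. They can also do so on a coercive convex C^∞ function while satisfying (2.1) (Theorem 4.1).

Our positive results thus need hypotheses that are absent from [5], and the third result shows that some addition is unavoidable. We know of no earlier proof of the full limit for these formulas on general nonconvex analytic functions with Wolfe steps of unrestricted length.

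Three ideas come from earlier work. Powell [14] observed that short steps pull the PRP direction back towards −g_k. Gilbert and Nocedal [7] used the slow turning of long directions. Ortega and Rheinboldt [15, Chapter 14] used the absence of level segments to prove ‖s_k‖ → 0. The arguments of [7, 14] assume that all gradients are bounded away from zero. Our main step, Lemma 3.4, needs only one large gradient.

## 2 Motivation and the line search

Suppose that ‖g_k‖ is large although f has almost stopped decreasing. Then d_k is very long, so the next directions are almost parallel to it. If the steps are short, the directions shrink geometrically until the iterates leave a neighbourhood of x_k. The iterates therefore trace a nearly straight path on which f is nearly constant. An analytic function with a bounded level set admits no such path.

The line search must only prevent long jumps between points of nearly equal height. We use the following condition.

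**Bracketing condition.** There is Λ ≥ 2 such that, for every k, there exist J ≥ 0 and 0 < t_0 < ⋯ < t_J = α_k with

$$t_0\le\Lambda\frac{|g_k^Td_k|}{\|d_k\|^2},\qquad t_{j+1}\le\Lambda t_j,\qquad |f(x_k+t_jd_k)-f_k|\le\Lambda(f_k-f_{k+1}). \tag{2.1}$$

The first inequality restricts only the first trial. The accepted step may be arbitrarily longer.

**Algorithm 2.1**

1. Choose x_0, m > 1, Λ ≥ 2 and 0 < δ < σ < 1. Set d_0 = −g_0 and k = 0.
2. Find an SWP step α_k by bracketing and zooming [16, Algorithms 3.5 and 3.6]. Start from a trial step at most Λ|g_kᵀd_k|/‖d_k‖², and enlarge trial steps by a fixed factor in (1,Λ].
3. Set x_{k+1} = x_k + α_kd_k, and stop if g_{k+1} = 0.
4. Compute d_{k+1} from (1.1), (1.4) and (1.5). Increase k and return to Step 2.

**Lemma 2.1** *WWP steps along descent directions satisfy (2.1) in each of the following cases.*

*(a) They are produced by Step 2.*

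*(b) f is nonincreasing along each segment [x_k, x_{k+1}].*

*(c) f is convex.*

**Proof** In case (a), the enlargement continues only while the function values decrease. The returned step lies in the last bracket, and its value does not exceed the values at the earlier enlargement trials. Take those trials, followed by α_k, as the t_j.

In cases (b) and (c), the last inequality of (2.1) holds at every t ∈ [0,α_k] with Λ = max{2,1/δ}. For (b) this is clear. For (c), convexity and (1.2) give

$$f_k\ge f(x_k+td_k)\ge f_k+\alpha_kg_k^Td_k\ge f_k-(f_k-f_{k+1})/\delta.$$

So we may take t_j = 2^{j−J}α_k with J large. □

## 3 The global convergence properties

**Assumption 1** The level set Ω = {x : f(x) ≤ f(x_0)} is bounded, and g is locally Lipschitz on ℝⁿ.

Let L be a Lipschitz constant of g on a ball containing all points within distance 1 of Ω, and let Γ = max_Ω ‖g‖. All steps in this section satisfy (1.2). We put f* = lim f_k and

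$$\gamma_k=\|g_k\|,\quad G_k=-g_k^Td_k,\quad p_k=\frac{G_k}{\|d_k\|},\quad D_k=f_k-f_{k+1},\quad \Delta_k=f_k-f^*.$$

The letter C denotes positive constants independent of k. The following estimates are those behind Zoutendijk's condition.

**Lemma 3.1** *If Assumption 1 holds and G_k > 0, then*

$$d_k^Ty_k\ge(1-\sigma)G_k,\qquad \frac{|g_{k+1}^Td_k|}{d_k^Ty_k}\le\frac1{1-\sigma},\qquad D_k\ge\delta p_k\|s_k\|\ge c_1p_k^2, \tag{3.1}$$

*where c_1 = δ(1−σ)/L.*

**Proof** We have d_kᵀy_k = G_k + g_{k+1}ᵀd_k and g_{k+1}ᵀd_k ≥ −σG_k. This gives the first two inequalities. The first implies L‖s_k‖ ≥ ‖y_k‖ ≥ (1−σ)p_k, and the rest follows from (1.2). □

We work with a quantitative relative of Property (*) of [7].

**Property S** A run of (1.1) has Property S if (1.3) holds and there are q ∈ [0,1) and K > 0 such that

$$\rho_k:=|\beta_k|\frac{\nu_{k-1}}{\nu_k}\le q+K\frac{\|s_{k-1}\|^2}{\gamma_k^2}\qquad(k\ge1), \tag{3.2}$$

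where either ν_k = γ_k² for all k, or ν_k = G_k for all k.

For both choices, (1.3) gives cγ_k² ≤ ν_k ≤ G_k/c. Hence V_k = ‖d_k‖/ν_k satisfies

$$p_k\ge\frac c{V_k},\qquad V_k\le\frac1{c\gamma_k}+\rho_kV_{k-1}. \tag{3.3}$$

**Lemma 3.2** *Under Assumption 1, A1 and A2 have Property S.*

**Proof** Write z = g_kᵀd_{k−1} and ℓ = ‖s_{k−1}‖, so that G_k = γ_k² − β_kz. Assume inductively that G_{k−1} > 0. Formula (1.4) gives |β_kz| ≤ γ_k²/m, and (1.5) gives β_kz ≤ 0. So (1.3) holds with c = 1 − 1/m. Take ν_k = γ_k² for A1 and ν_k = G_k for A2.

*Case 1: τ_k > 0.* For A1 it is immediate that ρ_k ≤ τ_k. For A2, let E = G_{k−1} + z + m|z| be the denominator in (1.4). Then G_k = γ_k²(E − τ_kz)/E, and therefore

$$\rho_k=\frac{\tau_kG_{k-1}}{G_{k-1}+(1-\tau_k)z+m|z|}\le\tau_k.$$

If ℓ ≤ γ_k/(2L), then g_kᵀg_{k−1} = γ_k² − g_kᵀy_{k−1} ≥ γ_k²/2. Since μ_k ≥ 1/L, we get τ_k ≤ 1 − 1/(2L). If ℓ > γ_k/(2L), then τ_k ≤ 1 ≤ 4L²ℓ²/γ_k². Thus (3.2) holds with q = max{0, 1 − 1/(2L)}.

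*Case 2: τ_k ≤ 0.* By (3.1) and ‖y_{k−1}‖ ≥ (1−σ)p_{k−1},

$$|\beta_k|\le\frac{\mu_k\alpha_{k-1}}{1-\sigma}\le\frac{\ell^2}{(1-\sigma)^2G_{k-1}}.$$

Hence ρ_k ≤ ℓ²/((1−σ)²c²γ_k²). □

**Lemma 3.3** *Under Assumption 1 and (1.3), the AZPRP, PRP, HS, LS, DL and HZ formulas have Property S. So do their positive parts.*

**Proof** For AZPRP, take ν_k = γ_k² and argue as in Case 1. For PRP, the same choice gives ρ_k ≤ Lℓ/γ_k. For the other four formulas, (3.1) gives |β_k|G_{k−1} ≤ C(γ_kℓ + ℓ²). With ν_k = G_k, this yields ρ_k ≤ C(ℓ/γ_k + ℓ²/γ_k²). Since Cu ≤ 1/2 + C²u²/2 for all u, (3.2) holds with q = 1/2. Truncating β_k towards zero preserves these bounds. □

### 3.1 The global convergence properties without level segments

**Lemma 3.4** *Let Assumption 1 and Property S hold. For every sufficiently small λ > 0 there are κ, C_1 > 0 with the following property. Suppose that*

$$\Delta_k\le\kappa\gamma_k^2\qquad\text{and}\qquad\bar s_k:=\sup_{j\ge k}\|s_j\|\le\lambda\gamma_k.$$

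*Then there is a unit vector v parallel to d_k such that, for each t ∈ [0, λγ_k/2], some t′ satisfies*

$$|t'-t|\le\bar s_k,\qquad|f(x_k+t'v)-f_k|\le C_1\Delta_k.$$

**Proof** Fix q < q_1 < q_2 < 1. Let λ satisfy 2λΓ ≤ 1, 4λL ≤ 1 and q + 4Kλ² ≤ q_1. Write γ = γ_k and h = λγ. On the ball B of radius 2h about x_k we have γ/2 ≤ ‖g‖ ≤ 3γ/2.

*Step 1: the iterates leave a small ball.* For j ≥ k, (3.1) and (3.3) give

$$V_j\ge\frac c{p_j}\ge c\sqrt{\frac{c_1}{\Delta_k}}\ge\frac c\gamma\sqrt{\frac{c_1}\kappa}. \tag{3.4}$$

Choose κ so small that this implies 2/(cγ) ≤ (1 − q_1/q_2)V_j.

Let J be the first index after k with ‖x_J − x_k‖ > h, and put J = ∞ if there is none. For k < j ≤ J we have x_j ∈ B, so γ_j ≥ γ/2 and ρ_j ≤ q_1. By (3.3), V_j ≤ 2/(cγ) + q_1V_{j−1}. Therefore

$$V_j\le q_2V_{j-1}\qquad(k<j\le J). \tag{3.5}$$

Together with (3.4), this shows that J is finite.

*Step 2: the directions barely turn.* By (1.1), d_j lies within distance γ_j of the line ℝd_{j−1}. For k < j ≤ J, the sine of the angle between the lines ℝd_j and ℝd_{j−1} is thus at most

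$$\frac{\gamma_j}{\|d_j\|}\le\frac1{c\gamma_jV_j}\le\frac2{c\gamma V_j}.$$

Let ϑ_j ∈ [0,π/2] be the angle between the lines ℝd_j and ℝd_k. The triangle inequality for angles, followed by (3.5) and (3.3), gives

$$\vartheta_j\le\sum_{i=k+1}^j\frac\pi{c\gamma V_i}\le\frac\pi{c(1-q_2)\gamma V_j}\le\frac{Cp_j}\gamma.$$

Because we compare lines, the signs of the β_i play no role.

*Step 3: the path is nearly straight and level.* Let Π be the orthogonal projection onto the line x_k + ℝd_k. For k ≤ j ≤ J, Step 2 and (3.1) give

$$\|x_j-\Pi x_j\|\le\sum_{i=k}^{j-1}\|s_i\|\sin\vartheta_i\le\frac C\gamma\sum_{i=k}^{j-1}p_i\|s_i\|\le\frac{C\Delta_k}{\delta\gamma}. \tag{3.6}$$

The constant here does not depend on κ. After decreasing κ, the right-hand side is at most h/2. Both x_j and Πx_j lie in B, where ‖g‖ ≤ 3γ/2. Since |f_j − f_k| ≤ Δ_k, (3.6) yields |f(Πx_j) − f_k| ≤ C_1Δ_k.

Write Πx_j = x_k + u_jv, and choose the sign of v so that u_J ≥ 0. Then u_k = 0, u_J ≥ h/2 and |u_{j+1} − u_j| ≤ s̄_k. Every t ∈ [0,h/2] is therefore within s̄_k of some u_j. □

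As in [15], we call f *hemivariate* on Ω if it is not constant on any nondegenerate segment in Ω.

**Theorem 3.1** *Let Assumption 1 and Property S hold, and suppose that ‖s_k‖ → 0. Then every noncritical cluster point of {x_k} is an endpoint of a nondegenerate segment on which f = f\*. In particular, if f is hemivariate on Ω, then lim ‖g_k‖ = 0.*

*For hemivariate f, the hypothesis ‖s_k‖ → 0 holds automatically in cases (b) and (c) of Lemma 2.1.*

**Proof** Let x_k → x̄ along a subsequence, with g(x̄) ≠ 0. Since Δ_k → 0 and s̄_k → 0, Lemma 3.4 applies to all large k in this subsequence. Pass to a further subsequence along which the unit vectors converge to some v̄. By continuity, f(x̄ + tv̄) = f* for 0 ≤ t < λ‖g(x̄)‖/2. This proves the first assertion. The second follows because Ω is compact.

In cases (b) and (c), the proof of Lemma 2.1 shows that |f − f_k| ≤ ΛD_k on all of [x_k, x_{k+1}]. If ‖s_k‖ did not tend to zero, a subsequence of these segments would converge to a nondegenerate segment on which f = f*. □

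### 3.2 The global convergence properties for analytic functions

For an integer r ≥ 2, we say that f has *type r* on Ω if f ∈ C^{r+1}(ℝⁿ) and the following holds. For every x ∈ Ω and every unit vector v, at least one of the first r derivatives of t ↦ f(x + tv) is nonzero at t = 0.

**Lemma 3.5** *A real-analytic function on ℝⁿ with bounded Ω has type r on Ω for some r. For a polynomial, one can take r equal to the degree.*

**Proof** If all derivatives of t ↦ f(x + tv) vanished at 0, the whole line would lie in Ω. So the open sets of pairs (x,v) for which some derivative of order at most i is nonzero, i = 1, 2, …, form an increasing cover of the compact set Ω × S^{n−1}. One of them already covers it. For a polynomial, derivatives of order above the degree vanish identically. □

**Lemma 3.6** *Let f have type r on the bounded set Ω, and let ω ∈ (0,1). There are ℓ_0 ∈ (0,1] and c_2 > 0 such that*

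$$\max_{1\le i\le r}|f(x+u_iv)-f(x)|\ge c_2\ell^r$$

*whenever x ∈ Ω, ‖v‖ = 1, 0 < ℓ ≤ ℓ_0, and 0 = u_0 < u_1 < ⋯ < u_r ≤ ℓ with u_i − u_{i−1} ≥ ωℓ.*

**Proof** Let T be the Taylor polynomial of degree r of t ↦ f(x + tℓv) − f(x) at 0. By compactness, some coefficient of T has modulus at least c_0ℓ^r, where c_0 > 0 is independent of x, v and ℓ ≤ 1. Lagrange interpolation at the ω-separated nodes u_i/ℓ ∈ [0,1] bounds every coefficient by C max_i |T(u_i/ℓ)|. Here C depends only on r and ω, and T(0) = 0. The Taylor remainder is uniformly O(ℓ^{r+1}), so it is absorbed when ℓ_0 is small. □

**Lemma 3.7** *Let Assumption 1, (1.3) and (2.1) hold, and let f have type r on Ω. Then ‖s_k‖^r ≤ CD_k.*

**Proof** Take ω = (2Λ)^{−r} in Lemma 3.6, and put ℓ = min{‖s_k‖, ℓ_0}. Since Ω is bounded, ‖s_k‖ ≤ Cℓ. It suffices to prove ℓ^r ≤ CD_k.

Suppose first that t_0‖d_k‖ > ωℓ. Then (2.1) and (3.1) give ℓ ≤ Cp_k ≤ CD_k^{1/2}. As ℓ ≤ 1 and r ≥ 2, the claim follows.

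Otherwise, the numbers t_j‖d_k‖ increase from at most ωℓ to at least ℓ, by factors of at most Λ. They therefore meet each of the intervals

$$\big[\ell(2\Lambda)^{-i}/\Lambda,\ \ell(2\Lambda)^{-i}\big],\qquad i=0,\dots,r-1.$$

These intervals are at distance at least ωℓ from one another and from 0. Lemma 3.6 and (2.1) give c_2ℓ^r ≤ ΛD_k. □

**Theorem 3.2** *Let Ω be bounded and let f have type r on Ω. Consider a run with Property S whose WWP steps satisfy (2.1). Then*

$$\|g_k\|^r\le C(f_k-f^*)\qquad\text{for all }k. \tag{3.7}$$

*In particular, lim ‖g_k‖ = 0, and the cluster points form a connected set of critical points. If Ω contains only finitely many critical points, then {x_k} converges.*

**Proof** Take ω = 1/(2r) in Lemma 3.6. Choose λ in Lemma 3.4 so small that λΓ/2 ≤ ℓ_0. Fix k and put ℓ = λγ_k/2.

Let ε > 0 be a small constant. If Δ_k > εγ_k^r, there is nothing to prove. Otherwise,

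$$\Delta_k\le\varepsilon\Gamma^{r-2}\gamma_k^2,\qquad \bar s_k\le(C\varepsilon)^{1/r}\gamma_k,$$

the second bound by Lemma 3.7. Choose ε, independently of k, so that these bounds imply Δ_k ≤ κγ_k² and s̄_k ≤ ℓ/(4r).

Apply Lemma 3.4 with t = (i − 1/4)ℓ/r for i = 1, …, r. This gives points u_i ∈ [(i − 1/2)ℓ/r, iℓ/r] with |f(x_k + u_iv) − f_k| ≤ C_1Δ_k. Lemma 3.6 now yields c_2ℓ^r ≤ C_1Δ_k, which is (3.7).

Finally, ‖s_k‖ → 0 by Lemma 3.7, and a bounded sequence whose increments tend to zero has a connected set of cluster points. □

For the rate we use the Łojasiewicz inequality [17]. If f is real-analytic near x̄, then there are θ ∈ (0,1) and C > 0 such that |f(x) − f(x̄)|^θ ≤ C‖g(x)‖ near x̄.

**Theorem 3.3** *Let f be real-analytic on ℝⁿ, let Ω be bounded, and let r be as in Lemma 3.5. Consider A1 or A2 with m > 1, or any other run with Property S. If the WWP steps satisfy (2.1), then (3.7) holds and*

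$$f_k-f^*=O\big(k^{-1/(r-1)}\big),\qquad\|g_k\|=O\big(k^{-1/(r(r-1))}\big).$$

*In particular, these conclusions hold for Algorithm 2.1.*

**Proof** By Lemmas 2.1, 3.2 and 3.5 and Theorem 3.2, only the bound on Δ_k remains to be proved.

Cover the compact cluster set, on which f = f*, by finitely many Łojasiewicz neighbourhoods. They contain all but finitely many iterates. After increasing θ and adjusting the constant, we have

$$\gamma_k\ge c_3\Delta_k^\theta\quad\text{for all }k,\qquad\text{with }c_3>0\text{ and }1/r<\theta<1.$$

Take λ, q_1 and q_2 from the proof of Lemma 3.4. Call an index k ≥ 1 *contracting* if V_k ≤ q_2V_{k−1}. We claim that every other index satisfies

$$\Delta_k^{r\theta}\le C\gamma_k^r\le CD_{k-1}. \tag{3.8}$$

If ‖s_{k−1}‖ > λγ_k, this follows from Lemma 3.7. Otherwise ρ_k ≤ q_1, and (3.3) gives (q_2 − q_1)V_{k−1} < 1/(cγ_k). Hence γ_k ≤ Cp_{k−1} ≤ CD_{k−1}^{1/2}. Since γ_k ≤ Γ, (3.8) follows.

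Fix a large N, and let n_N be the number of noncontracting indices in {1, …, N}. By (3.8), at most 1 + Cb^{1−rθ} of them have Δ_k ∈ [b,2b). Summing over the nonempty ranges with b = 2^iΔ_N, i ≥ 0, gives

$$n_N\le C\log(1/\Delta_N)+C\Delta_N^{1-r\theta}\le C\Delta_N^{1-r\theta}.$$

Put ε = c_3Δ_N^θ, so that γ_k ≥ ε for k ≤ N. We also have V_k ≥ c/p_k ≥ c/Γ and ‖s_k‖ ≤ diam Ω. Thus (3.2) and (3.3) give V_k ≤ Cε^{−2}V_{k−1} for 1 ≤ k ≤ N. Multiplying over k, we find

$$c/\Gamma\le V_N\le V_0\,q_2^{\,N-n_N}(C\varepsilon^{-2})^{n_N}.$$

Taking logarithms and using θ < 1, we conclude that

$$N\le C(1+n_N)\log(1/\varepsilon)\le C\Delta_N^{1-r\theta}\log(1/\Delta_N)\le C\Delta_N^{1-r}.\qquad\square$$

## 4 Counterexamples and discussions

We now show that neither analyticity nor (2.1) can be removed from Theorem 3.3. The range of parameters includes the values δ = 0.01 and σ = 0.1 used in the experiments of [5].

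**Theorem 4.1** *Let 0 < δ ≤ 1/10, δ < σ < 1 and m > 1. There are a coercive function f : ℝ² → ℝ, a starting point and SWP steps for which A1 and A2 satisfy ‖g_k‖ ≥ 1/2 for all k. The function can be chosen to be either*

*(i) a polynomial of degree four, or*

*(ii) convex and C^∞, in which case the steps satisfy (2.1).*

**Proof** For (i), let w(t) = (t² − 1)²/8. For (ii), let w be even, convex and C^∞, with w = 0 on [−1,1], w″ > 0 on (1,∞), w′(2) = 3 and w(2) ≥ 9/8. Such a function is obtained by giving w″ mass 3 on [1,2], of which at least 5/2 lies in [1,3/2].

In both cases w(1) = w′(1) = 0, w′ is strictly increasing on [1,∞), w′(2) = 3 and w(2) ≥ 9/8. For large R, define

$$f(\xi,\eta)=W(\xi)+\eta+\frac{\eta^2}{2R^2},\qquad W(\xi)=R^2w(\xi/R).$$

Below, o(1) refers to R → ∞ and is uniform in k. For 0 < a ≤ 1, the solution ξ > R of W′(ξ) = a satisfies

$$\xi=(1+o(1))R,\qquad 0\le W(\xi)\le a(\xi-R)=a\cdot o(R). \tag{4.1}$$

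*One step.* Since f is even in ξ, we may reflect the plane after each step. We thus assume that x_k = (−ξ_k, η_k) with ξ_k > R, that g_k = (−a_k, b_k), and that d_k is a positive multiple of (1, −e_k) with e_k > 0.

Move to the point with first coordinate ξ > R, and put ℓ = ξ_k + ξ. The new gradient is (a,b), where a = W′(ξ) and b = b_k − ℓe_k/R². Let

$$P=a_k+b_ke_k,\qquad Q=a-be_k.$$

The SWP conditions read f_k − f_{k+1} ≥ δℓP and |Q| ≤ σP. If τ_{k+1} ≤ 0, then (1.5) gives β_{k+1}d_k = −ζ(1, −e_k), where

$$\zeta=\frac{\mu_{k+1}\ell Q}{P+Q},\qquad\mu_{k+1}=\frac{\ell\sqrt{1+e_k^2}}{\|y_k\|},\qquad y_k=(a+a_k,\ b-b_k).$$

If ζ > 0, the reflected new direction is a positive multiple of (1, −e_{k+1}), with

$$e_{k+1}=\frac{b-\zeta e_k}{a+\zeta}. \tag{4.2}$$

*The first step.* Let x_0 = (−2R, 0). Then a_0 = 3R, b_0 = 1 and e_0 = 1/(3R). Choose a = 2/3. Each of ℓ, P and ‖y_0‖ equals (3 + o(1))R. Hence

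$$\mu_1=1+o(1),\qquad Q=2/3+o(1),\qquad\zeta=2/3+o(1).$$

Since |g_1ᵀg_0| = (2 + o(1))R and ‖g_1‖² ≤ 2, we have τ_1 < 0. So (4.2) gives e_1 = 3/4 + o(1). The decrease in f is at least (9/8 − o(1))R², whereas δℓP ≤ (9/10 + o(1))R². Also |Q| ≤ σP, so this is an SWP step.

*The later steps.* For k ≥ 1 we maintain

$$e_k=2^{1-k}e_1\le0.76,\qquad 0<a_k\le\min\{0.8,\ 3e_k\}. \tag{4.3}$$

This holds for k = 1. Put ε = min{σ/2, 1/20}, and consider a ∈ [(1−ε)e_k, (1+ε)e_k].

By (4.1), 2R < ℓ ≤ 3R. Since Σ_{k≥1} e_k ≤ 1.52, all second coordinates lie in [−6R, 0]. Therefore b_k and b lie in [1 − 6/R, 1]. It follows that

$$0<P+Q\le5e_k,\qquad\|y_k\|\le5e_k,\qquad|Q|\le(\varepsilon+6/R)e_k\le\sigma P.$$

By (4.1), the decrease in f is at least bℓe_k − W(ξ) = (1 − o(1))ℓe_k, whereas δℓP ≤ 0.4ℓe_k. So every a in the interval gives an SWP step. Moreover,

$$\mu_{k+1}\ge R/2,\qquad g_{k+1}^Tg_k=bb_k-aa_k\ge1/3,\qquad\|g_{k+1}\|^2\le2.$$

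Hence τ_{k+1} < 0, and (1.5) is used.

By (4.2), the requirement e_{k+1} = e_k/2 is the equation

$$\tfrac32\zeta e_k=b-\tfrac12ae_k. \tag{4.4}$$

Its right-hand side lies in [0.6, 1]. At a = (1−ε)e_k we have Q < 0, so the left-hand side is negative. At a = (1+ε)e_k we have Q ≥ εe_k, so ζe_k ≥ εR²/25 > 1. By continuity, (4.4) has a solution a in the interval, and at this solution ζ > 0. Since a ≤ 1.05e_k, (4.3) holds for k + 1.

The construction therefore continues indefinitely, and ‖g_k‖ ≥ b_k ≥ 1/2. In case (ii), (2.1) follows from Lemma 2.1(c). □

Both functions satisfy the assumptions of [5], and only (1.5) is ever used. The examples thus contradict Theorems 3.4, 3.7 and 3.9 of [5], even with lim replaced by lim inf.

They also show the two ways in which convergence can fail. In (i), the function is analytic, but each step jumps over the ridge between two valleys, and (2.1) rules out such a run. In (ii), there is no ridge, but the iterates approach a segment on which f is constant.

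## 5 Conclusion

The full limit claimed for A1 and A2 fails under the original assumptions. It holds, with a polynomial rate along the whole sequence, for all real-analytic functions with a bounded level set when the Wolfe steps satisfy the bracketing condition. The same result holds for the AZPRP, PRP, HS, LS, DL and HZ formulas under sufficient descent. We do not claim that the exponent 1/(r(r−1)) is optimal, and we have not proved convergence of the iterates when the critical points are not isolated.
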